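# Efficient deconvolution of generic spike trains with an unknown point spread function of finite support

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spike-convolution model of Li and Speed, finitely many spikes are blurred by a point spread function and observed with a baseline and noise. For a known point spread function and a known number of spikes, they obtained asymptotically normal and efficient estimates. We obtain these conclusions from a single trace when neither is known. The point spread function may be any function of finite support with a square integrable derivative, normalized in area and center. The peaks may overlap, provided that they stay inside a window away from the ends of the trace. We require that the train be longer than one peak, and that its locations avoid certain integer relations, as almost all locations do. Identifiability fails if either requirement is removed. Our estimates find the number of spikes consistently and are asymptotically normal at the rate $\sqrt n$. Under normal errors they attain the semiparametric bound for peaks of unrestricted shape in the window. For spacings and height ratios, ignorance of the shape inflates the asymptotic variance by at most a constant factor. For a given train and window, this factor is uniform over all point spread functions that are narrower than the train by a fixed amount.

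## 1 Introduction and background

A trace from electrophoresis, chromatography or pulse-echo ranging often consists of overlapping copies of one peak. Apart from a baseline and noise, it is the convolution of a spike train $x$ with a point spread function $w$. Li and Speed [14], working on DNA base-calling, treated the recovery of $x$ as a parametric problem. Their $w$ is known, has finite support and two continuous derivatives, and has nonzero low-order Fourier coefficients. Given the number of spikes, they showed that trigonometric moment estimates are asymptotically normal (their Theorem 3.3). They also showed that one Gauss–Newton step makes these estimates efficient under normal errors (their Theorem 4.2).

They set aside the determination of $w$. Yet the bias caused by a wrong $w$ does not decrease with the sample size. This paper asks whether their conclusions survive when the shape of the peak has to be learned from the same trace.

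For known $w$ the theory has advanced considerably. Candès and Fernandez-Granda [5] recover separated spikes by convex programming. Batenkov, Goldman and Yomdin [1] and Wen et al. [20] determine optimal error rates for nearly colliding spikes.

For unknown $w$, the available guarantees use additional structure. Chi [6] places $w$ in a known random subspace of low dimension. Kalra and Lee [10] use several traces with common locations. Kuo et al. [11] treat a random train on a grid, with a short kernel whose shifts are nearly orthogonal. Guo and Bhandari [8] study a setting close to ours, namely one trace, continuous locations and an unknown localized kernel. They propose an alternating minimization and validate it by experiments.

The closest statistical results concern two other models. Vimond [19] gives efficient estimates of shifts and amplitudes when each copy of an unknown shape is observed separately. In location mixtures the copies are superposed, and there the results of [3, 4, 9] rest on symmetry of the unknown component. Magra and van der Vaart [15] treat a single unknown location in a convolution model. We know of no earlier root-$n$ or efficiency theorem for one trace of overlapping peaks whose finitely supported shape is otherwise arbitrary.

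We prove such a theorem for trains that are longer than one peak and have generic locations. It needs no symmetry, positivity, incoherence or nonvanishing Fourier coefficients, and no bound on the number of spikes. The key step is algebraic. Two trains that are coprime as polynomials in several variables have a nonzero convolution combination whose atoms all lie in a very short interval. This excludes competing decompositions of the trace. Combined with a localization in frequency, it also bounds the information from below, uniformly in $w$.

Several ingredients are borrowed. The passage from exponential sums to polynomials goes back to Ritt [16]. Lane and Bates [12] used irreducibility in several variables for multidimensional blind deconvolution. The dimension count in Lemma 6.2 is a standard tool for estimating greatest common divisors; see Levin and Wang [13]. One-step estimation with sample splitting follows Bickel [2] and Schick [17]. The search through increasing compact sets is in the spirit of Dembo and Peres [7].

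Section 2 sets out the model and its identifiability. Section 3 gives preliminary estimates and selects the order. Section 4 contains the information bound and the main result, Theorem 4.2. Section 5 discusses special cases and limitations. All remaining proofs are in the appendix.

## 2 The blind spike-convolution model

Write $\theta=(A_0,A_1,\dots,A_p,\tau_1,\dots,\tau_p)^T$, where $\tau_1<\dots<\tau_p$ and the heights $A_1,\dots,A_p$ are nonzero real numbers. The spike train and the noiseless trace are
$$
x=x_\theta=\sum_{j=1}^pA_j\delta_{\tau_j},\qquad y_{\theta,w}(t)=A_0+(x_\theta*w)(t),\quad t\in[-\pi,\pi].
$$
At points $t_1<\dots<t_n$ of $[-\pi,\pi]$ with spacing $2\pi/n$, we observe
$$
z(t_l)=y_{\theta,w}(t_l)+\epsilon_l. \tag{1}
$$
The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. All of $p$, $\theta$, $w$ and $\sigma^2$ are unknown.

Fix $\rho\in(0,\pi)$ and put $I_\theta=[-\rho-\tau_1,\ \rho-\tau_p]$. All the peaks lie in the window $[-\rho,\rho]$ exactly when $w$ is supported in $I_\theta$. For a compactly supported distribution $T$, let $\ell(T)$ be the length of the smallest interval containing its support. Thus $\ell(w)$ is the width of a peak and $\ell(x)=\tau_p-\tau_1$.

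We call the pair $(\theta,w)$ *admissible* if the following conditions hold for some integer $k\ge1$.

1. The function $w$ is absolutely continuous on $\mathbb R$, is supported in $I_\theta$, and has $w'\in L^2$. Moreover $\int w=1$ and $\int t\,w(t)\,dt=0$.
2. $\ell(w)\le\ell(x)-2/k$.
3. $\sum_{j=2}^pm_j(\tau_j-\tau_1)\ne0$ for all integers $m_j$ with $0<\max_j|m_j|\le H(p,k)=(500kp^3)^{3^p}$.

The two integrals in condition 1 fix the scale and the origin, which could otherwise be exchanged between $x$ and $w$. Condition 2 forces $p\ge2$. For given $k$, condition 3 excludes finitely many hyperplanes. For almost all locations, the differences $\tau_j-\tau_1$ are linearly independent over the rationals. Conditions 2 and 3 then reduce to
$$
\ell(w)<\tau_p-\tau_1 .
$$

**Standing assumption.** The true pair is admissible, and its peaks lie strictly inside the window, so that $\operatorname{supp}w$ is in the interior of $I_\theta$. We denote its trace by $y$.

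**Theorem 2.1** *Two admissible pairs with the same trace have the same order, the same $\theta$ and the same $w$.*

The next result shows that the bound on the width is sharp, and that some restriction on the locations is necessary.

**Proposition 2.1** *In each of the following cases, there are two different pairs of order $p$ with the same trace. Both satisfy condition 1, and both have positive heights and smooth nonnegative point spread functions.*

1. *Given $p\ge2$ and $\eta>0$, both pairs have rationally independent differences $\tau_j-\tau_1$ and satisfy $\ell(w)<\ell(x)+\eta$.*
2. *Given $p\ge3$, both pairs have equally spaced locations and satisfy condition 2.*

We use the inner product $\langle f,g\rangle=\frac1{2\pi}\int f\bar g$ and its norm $\|\cdot\|$. Traces and constants are integrated over $[-\pi,\pi]$ only. The Euclidean norm is $|\cdot|$, and $C$ denotes a constant whose value may change.

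## 3 The trigonometric moment estimates and model selection

Since $w$ is unknown, we cannot divide by its Fourier coefficients as in [14]. Instead we match all the trigonometric moments of the trace, in the norm
$$
\|f\|_*^2=\sum_{j\in\mathbb Z}\frac{|\langle f,e^{ijt}\rangle|^2}{1+j^2}.
$$
Cut $[-\pi,\pi]$ into $n'=\lfloor n/2\rfloor$ equal cells. Let $Z_1$ and $Z_2$ be the step functions whose values on the $l$th cell are $z(t_{2l-1})$ and $z(t_{2l})$, respectively. They are independent.

For $q=1,2,\dots$, let $\mathcal C_q$ be the set of pairs satisfying condition 1 and the following bounds:

- $p$, $|\theta|$ and $\|w'\|$ are at most $q$;
- $|A_1|,\dots,|A_p|$ and the spacings $\tau_{j+1}-\tau_j$ are at least $1/q$;
- for some $k\le q$, condition 2 holds and every sum in condition 3 has absolute value at least $1/q$.

These sets increase to the set of all admissible pairs. By the Arzelà–Ascoli theorem, each is compact when $w$ is given the uniform norm and different orders are treated as separate components.

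**Algorithm 3.1** *Model selection and fitting from $Z=Z_1$ or $Z_2$.*

1. Find the smallest $q\le n$ for which $\min_{\mathcal C_q}\|Z-y_{\theta,w}\|_*\le n^{-1/4}$.
2. Return a measurably chosen minimizer $(\bar\theta,\bar w)$ over this $\mathcal C_q$, and its order $\bar p$.

If there is no such $q$, the output is any fixed admissible pair.

**Theorem 3.1** *Under the standing assumption, $P(\bar p=p)\to1$, and*
$$
|\bar\theta-\theta|=O_p(n^{-1/2}),\qquad \|\bar w-w\|=O_p(n^{-1/4}).
$$

The rate for $\bar w$ is all that the next section requires, and we do not try to improve it.

## 4 The one-step estimates

The derivative of the trace with respect to $\theta$ is
$$
\Psi=\bigl(1,\ w(\cdot-\tau_1),\dots,w(\cdot-\tau_p),\ -A_1w'(\cdot-\tau_1),\dots,-A_pw'(\cdot-\tau_p)\bigr)^T. \tag{2}
$$
For known $w$, the efficient asymptotic covariance found in [14] is $\sigma^2J_0^{-1}$, where $J_0=\langle\Psi,\Psi^T\rangle$.

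Perturbations of $w$, and their effects on the trace, form the spaces
$$
\mathcal H_\theta=\Bigl\{h\in L^2(I_\theta):\int h=\int t\,h(t)\,dt=0\Bigr\},\qquad \mathcal N_\theta=\{x_\theta*h:h\in\mathcal H_\theta\}.
$$
The space $\mathcal N_\theta$ is closed by Lemma 6.1, and it does not involve $w$. Let $\Pi_\theta$ be the projection of $L^2[-\pi,\pi]$ onto its orthogonal complement, and put
$$
S=\Pi_\theta\Psi,\qquad J=\langle S,S^T\rangle .
$$
The matrix $J$ would be singular if some change of shape could imitate a change of $\theta$ to first order. The following theorem rules this out uniformly in the shape.

**Theorem 4.1** *Fix $\theta$ and $k$ satisfying condition 3. There is a constant $C=C(\theta,k,\rho)$ such that the following hold for every $w$ satisfying conditions 1 and 2 with this $k$.*

1. *The smallest eigenvalue of $J$ is at least $1/C$.*
2. *Let $g$ be the gradient at $\theta$ of a differentiable function of the heights and locations. Suppose this function is unchanged by a common rescaling of the heights and by a common shift of the locations. Then*
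$$
g^TJ_0^{-1}g\ \le\ g^TJ^{-1}g\ \le\ C\,g^TJ_0^{-1}g. \tag{3}
$$

Part 2 covers all spacings $\tau_i-\tau_j$ and all ratios $A_i/A_j$. The constant depends neither on a bound for $\|w'\|$ nor on the zeros of the Fourier transform of $w$.

**Algorithm 4.1** *Projected Gauss–Newton step.*

1. Apply Algorithm 3.1 to $Z_1$. Put $\dot w(t)=n^{1/8}\{\bar w(t+n^{-1/8})-\bar w(t)\}$. Let $\bar\Psi$ be (2) on $[-\pi,\pi]$, with $\bar\theta,\bar w,\dot w$ in place of $\theta,w,w'$.
2. Compute $\bar S=\Pi_{\bar\theta}\bar\Psi$, $\bar J=\langle\bar S,\bar S^T\rangle$ and
$$
\theta^{(1)}=\bar\theta+\bar J^{-1}\langle\bar S,\ Z_2-y_{\bar\theta,\bar w}\rangle .
$$
3. Exchange $Z_1$ and $Z_2$ to obtain $\theta^{(2)}$. Return $\hat\theta=(\theta^{(1)}+\theta^{(2)})/2$, its order $\hat p$, and $\hat\sigma^2=\|Z_1-Z_2\|^2/2$.

If the two orders differ or a matrix is singular, put $\hat\theta=\bar\theta$.

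Let $\mathcal H_\theta^0$ consist of the smooth members of $\mathcal H_\theta$ supported in the interior of $I_\theta$. It is dense in $\mathcal H_\theta$. Consider the local alternatives
$$
(\theta+s/\sqrt n,\ w+h/\sqrt n),\qquad s\in\mathbb R^{2p+1},\ h\in\mathcal H_\theta^0. \tag{4}
$$
An estimate $T_n$ is *regular* if, under (4), $\sqrt n(T_n-\theta-s/\sqrt n)$ has a limit law that does not depend on $(s,h)$.

**Theorem 4.2** *Under the standing assumption, the following hold.*

1. *$P(\hat p=p)\to1$, and*
$$
\sqrt n\,(\hat\theta-\theta)\ \xrightarrow{d}\ N(0,\sigma^2J^{-1}).
$$
*The matrix $\hat\sigma^2\bar J^{-1}$ estimates this covariance consistently.*
2. *If the errors are normal, $\hat\theta$ is regular and efficient: the limit law of every regular estimate is the convolution of $N(0,\sigma^2J^{-1})$ with some probability measure.*

Two remarks are in order. First, the resulting standard errors are asymptotically valid after both the order and the shape have been estimated. Second, efficiency refers to the model in which $w$ is restricted by condition 1 alone. If $\ell(x)\ge\rho+1/k$, so that the train covers more than half of the window, the alternatives (4) are themselves admissible for large $n$. The bound then holds within the admissible class as well.

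## 5 Examples and discussion

### 5.1 Separated peaks

Suppose the intervals $I_\theta+\tau_j$ are disjoint. Let $g$ be the gradient of a contrast $\sum c_j\tau_j$, with $\sum c_j=0$. The function
$$
f=-\|w'\|^{-2}\sum_j(c_j/A_j)\,w'(\cdot-\tau_j)
$$
lies in the span of $\Psi$, is orthogonal to $\mathcal N_\theta$, and satisfies $\langle\Psi,f\rangle=g$. Hence $g^TJ^{-1}g=g^TJ_0^{-1}g=\|f\|^2$. In particular, the spacing $\tau_i-\tau_j$ has asymptotic variance $\sigma^2(A_i^{-2}+A_j^{-2})/\|w'\|^2$, whether or not $w$ is known. Inequality (3) shows that the loss stays bounded when the peaks overlap.

### 5.2 An unknown window

Suppose we know only that the peaks lie strictly inside $(-\pi,\pi)$, as in [14]. Let $V_i$ be the space of functions that are constant on $\{\pi-2/i\le|t|\le\pi\}$, and let $i_0$ be the first index with $y\in V_{i_0}$. For $i<i_0$, a smooth test function of integral zero separates $y$ from $V_i$, so their $\|\cdot\|_*$-distance is positive.

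By (8) below, the first $i$ for which $Z_1$ is within $n^{-1/4}$ of $V_i$ therefore equals $i_0$ with probability tending to one. Run the algorithms with $\rho=\pi-1/i$. Part 1 of Theorem 4.2 then holds, with $J$ computed for $\rho=\pi-1/i_0$.

### 5.3 A known point spread function

Conditions 2 and 3 enter the proofs of Theorems 3.1 and 4.2 only through identifiability and the invertibility of $J$. If $w$ is known, identifiability and the invertibility of $J_0$ hold for every train. The reason is that the margins determine $A_0$, and convolution of compactly supported distributions has no zero divisors.

We may then fix $w$ in the sets $\mathcal C_q$, drop their third constraint, and take $\mathcal N_\theta=\{0\}$. The same proofs give the limit $N(0,\sigma^2J_0^{-1})$ of [14], with the order unknown.

### 5.4 Limitations

As in [14], the limit theorems concern a fixed signal. They are not uniform as spikes merge or as the excluded configurations are approached. The bound $H(p,k)$ is crude. Algorithm 3.1 is a nonconvex search, and we make no claim about its running time or its behavior in small samples.

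## 6 Appendix

We begin with four lemmas. Theorem 4.1 is proved ahead of Theorem 3.1, which uses it. Throughout, we use the fact that convolution of compactly supported distributions has no zero divisors, since their Fourier transforms are entire.

**Lemma 6.1** *Let $u$ be a nonzero finitely supported complex measure, and let $I$ be a bounded interval.*

1. *If $T\ne0$ is a compactly supported distribution, the end points of the support of $u*T$ are the sums of those of $u$ and $T$. In particular $\ell(u*T)=\ell(u)+\ell(T)$.*
2. *There is a finitely supported measure $u^\sharp$ such that $f=u^\sharp*u*f$ on $I$ for all $f\in L^2(I)$. Hence $\|f\|\le C\|u*f\|$. For $u=x_\theta$, locally in $\theta$, the measure $u^\sharp$ is a sum of a fixed number of point masses whose positions and weights are continuous in $\theta$.*
3. *For all $f\in L^2(I)$ and all intervals $K$ of length $\ell(u)$, we have $\|f\|\le C\|1_{K^c}\,(u*f)\|$.*

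**Proof:** Let $s\le s'$ be the extreme atoms of $u$. Write $u=c\,\delta_s*(\delta_0+v)$, where $v$ is supported in $[\eta,\infty)$ and $\eta>0$. If the support of $T$ begins at $t_0$, then $u*T=cT(\cdot-s)$ on $(-\infty,t_0+s+\eta)$. This and its mirror image prove part 1.

Choose $M$ with $M\eta$ greater than the length of $I$, and put
$$
u^\sharp=c^{-1}\delta_{-s}*\sum_{i=0}^{M-1}(-v)^{*i}.
$$
Then $u^\sharp*u*f=f-(-v)^{*M}*f$, and the last term vanishes on $I$. This proves part 2.

Let $K=[t,t']$. Since $u^\sharp$ is supported in $[-s,\infty)$, the norm of $f$ on $(-\infty,t-s)$ is at most $C$ times that of $u*f$ on $(-\infty,t)$. By symmetry, the norm of $f$ on $(t'-s',\infty)$ is at most $C$ times that of $u*f$ on $(t',\infty)$. As $t'-s'=t-s$, part 3 follows. ∎

**Lemma 6.2** *Let $U,V$ be nonzero coprime polynomials in $\mathbb C[X_1,\dots,X_d]$, with degrees at most the positive integers $\alpha,\beta$. Let $\gamma\in[-2\pi,2\pi]^d$, and give the monomial $X^m$ the weight $m\cdot\gamma$. For an integer $k\ge1$, put $N=14kd^2\alpha\beta$. Then there is a nonzero polynomial $R=PU+QV$ of degree at most $N$ whose monomials all have weights in one interval of length $1/k$.*

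**Proof:** If $U$ or $V$ is constant, take $R=1$. Otherwise we may take $\alpha,\beta$ to be the exact degrees, since this only decreases $N$. The polynomials of degree at most $i$ form a space of dimension $\Lambda(i)=\binom{i+d}{d}$.

Consider the map $(P,Q)\mapsto PU+QV$, with $\deg P\le N-\alpha$ and $\deg Q\le N-\beta$. By coprimality, its kernel consists of the pairs $(VT,-UT)$ with $\deg T\le N-\alpha-\beta$. Among polynomials of degree at most $N$, its image therefore has codimension
$$
\Lambda(N)-\Lambda(N-\alpha)-\Lambda(N-\beta)+\Lambda(N-\alpha-\beta).
$$
This is a sum of $\alpha\beta$ second differences of $\Lambda$. They vanish if $d=1$. Otherwise each is at most
$$
\binom{N+d-2}{d-2}=\frac{d(d-1)\Lambda(N)}{(N+d)(N+d-1)}<\frac{d^2\Lambda(N)}{N^2}.
$$
So the codimension is less than $\Lambda(N)/(14kN)$.

The weights of the $\Lambda(N)$ monomials lie in $[-2\pi N,2\pi N]$, which is covered by $14kN$ intervals of length $1/k$. One of these intervals holds the weights of at least $\Lambda(N)/(14kN)$ monomials. Their span must meet the image in a nonzero polynomial. ∎

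We apply this lemma through the substitution $X_i\mapsto\delta_{\gamma_i}$, which turns products into convolutions. Suppose that $m\cdot\gamma\ne0$ for all integer vectors with $0<\max|m_i|\le N$. Then distinct monomials of $R$ go to distinct atoms. Thus $R$ becomes a nonzero measure $r$ with $\ell(r)\le1/k$.

**Lemma 6.3** *A Laurent polynomial $U$ with $p\ge3$ terms and affinely independent exponents is irreducible in the Laurent ring. If $U$ divides a nonzero Laurent polynomial $V$ with at most $p$ terms, then $V/U$ has a single term.*

**Proof:** After multiplying by a monomial, we may assume that the exponents of $U$ are $0$ and $p-1$ linearly independent vectors. Extend these vectors to a basis of $\mathbb Q^d$. Choose an integer $D\ge1$ such that this basis, divided by $D$, generates a lattice containing $\mathbb Z^d$. In the variables of the finer lattice,
$$
U=c_0+c_1Y_1^D+\dots+c_{p-1}Y_{p-1}^D.
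$$
The nonconstant polynomial $U-c_1Y_1^D$ has no repeated factor. Indeed, such a factor would divide its derivative in $Y_2$, which is a monomial, whereas $c_0\ne0$. Eisenstein's criterion in $Y_1$ now shows that $U$ is irreducible as a polynomial, and hence in the Laurent ring of the finer lattice. Units in both Laurent rings are the single terms, so $U$ is also irreducible in the original ring.

Newton polytopes add under multiplication. If $U$ divides $V$, the exponents of $V$ therefore span an affine space of dimension at least $p-1$. So $V$ has exactly $p$ affinely independent exponents and is itself irreducible. Thus $V/U$ is a unit. ∎

In the next lemma, a vector $a\in\mathbb C^p$ also stands for the measure $\sum_ja_j\delta_{\tau_j}$. We write $A=(A_1,\dots,A_p)$.

**Lemma 6.4** *Fix $\theta$ and $k$ satisfying condition 3. Let $a,b\in\mathbb R^p$ be orthogonal to $A$, and let $f\in L^2(I_\theta)$. Let $w$ satisfy conditions 1 and 2, except possibly for the two integrals. Then, with $C=C(\theta,k,\rho)$,*
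$$
|a|\,\|w\|+|b|\,\|w'\|\le C\,\|F\|,\qquad F=a*w+b*w'+x*f .
$$

**Proof:** By translation, assume $\tau_1=0$. Put $\gamma_j=\tau_{j+1}$ for $j<p$, and associate with $c\in\mathbb C^p$ the polynomial $U_c=c_1+\sum_{j<p}c_{j+1}X_j$. The linear polynomial $U_A$ is irreducible. It does not divide $U_c$ when $c$ is nonzero and orthogonal to $A$.

*Step 1: an inequality without derivatives.* Let $I=I_\theta+[-1,1]$. We claim that
$$
|c|\,\|g\|\le C\,\|c*g+x*f_1\| \tag{5}
$$
for all complex $c\perp A$ and all complex $g,f_1\in L^2(I)$ with $\ell(g)\le\ell(x)-1/k$.

First fix a unit vector $c$, and put $G=c*g+x*f_1$. Apply Lemma 6.2 to $U_A$ and $U_c$, with $N=14k(p-1)^2\le H(p,k)$. We obtain finitely supported measures $u,v$ such that $r=u*x+v*c$ is nonzero and $\ell(r)\le1/k$. Then
$$
x*(u*g-v*f_1)=r*g-v*G .
$$
The function $r*g$ vanishes outside an interval of length $\ell(x)$. Part 3 of Lemma 6.1 therefore gives $\|u*g-v*f_1\|\le C\|G\|$. The displayed identity then gives $\|r*g\|\le C\|G\|$, and part 2 gives $\|g\|\le C\|G\|$.

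Replacing $c$ by $\tilde c$ changes $G$ by at most $\sqrt p\,|c-\tilde c|\,\|g\|$ in norm. So the last inequality holds in a neighborhood of $c$, with $2C$ in place of $C$. Compactness of the unit sphere proves (5).

*Step 2: localization in frequency.* Fix a smooth $\phi\ne0$ supported in $[0,1/k]$. For real $\omega$, put $\phi_\omega(t)=e^{i\omega t}\phi(t)$ and $\chi_\omega(t)=e^{i\omega t}\phi'(t)$. Then
$$
\phi_\omega*w'=i\omega\,\phi_\omega*w+\chi_\omega*w, \tag{6}
$$
and so
$$
\phi_\omega*F-b*\chi_\omega*w=(a+i\omega b)*(\phi_\omega*w)+x*(\phi_\omega*f).
$$
Since $a$ and $b$ are real, $|a+i\omega b|^2=|a|^2+\omega^2|b|^2$. Apply (5) with $g=\phi_\omega*w$, and use (6) once more. This gives
$$
|a|^2\|\phi_\omega*w\|^2+|b|^2\|\phi_\omega*w'\|^2\le C\bigl(\|\phi_\omega*F\|^2+|b|^2\|\chi_\omega*w\|^2\bigr).
$$
By Plancherel's theorem, $\int\|\phi_\omega*G\|^2d\omega$ is a fixed positive multiple of $\|G\|^2$ for all $G\in L^2$. The same holds for $\chi_\omega$. Integrating over $\omega$ yields
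$$
|a|^2\|w\|^2+|b|^2\|w'\|^2\le C\bigl(\|F\|^2+|b|^2\|w\|^2\bigr). \tag{7}
$$

*Step 3: removal of the last term.* It remains to show that $|b|\,\|w\|\le C\|F\|$. If this fails, homogeneity gives a sequence with $|b_i|=\|w_i\|=1$ and $\|F_i\|\to0$. By (7), $|a_i|$ and $\|w_i'\|$ are bounded. By Lemma 6.1, so is $\|f_i\|$.

Along a subsequence, $a_i$ and $b_i$ converge, $w_i$ converges uniformly, and $w_i'$ and $f_i$ converge weakly. The limits satisfy
$$
a*w+b*w'+x*f=0,\qquad |b|=\|w\|=1,\qquad b\perp A,\qquad \ell(w)\le\ell(x)-2/k .
$$
Introduce a further variable $X_p$ of weight zero, to be replaced by the derivative $\delta_0'$. The polynomials $U_A$ and $U_a+X_pU_b$ are coprime, so Lemma 6.2 applies with $N=28kp^2\le H(p,k)$. By condition 3, distinct monomials of degree at most $N$ go to distinct distributions $\delta_t^{(i)}$. We thus obtain finitely supported distributions $u,v$ with
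$$
r=u*x+v*(a+\delta_0'*b)\ne0,\qquad \ell(r)\le1/k .
$$
Now $r*w=x*(u*w-v*f)$. The left side is nonzero and has width at most $\ell(x)-1/k$. This contradicts part 1 of Lemma 6.1. ∎

**Proof of Theorem 2.1:** Let the pairs be $(\theta,w)$ and $(\tilde\theta,\tilde w)$, with $\tilde p\le p$, and let $k$ belong to the first. The baselines agree, because each trace equals its baseline for $|t|>\rho$. Hence $x*w=\tilde x*\tilde w$.

It suffices to prove that $\tilde x=c\,\delta_s*x$ for some $c$ and $s$. Cancellation then gives $w=c\,\delta_s*\tilde w$, and the normalization forces $c=1$ and $s=0$. For this purpose we may translate each train so that its first atom is at $0$, translating its point spread function in the opposite direction.

By Lemma 6.1, $\ell(x)+\ell(w)=\ell(\tilde x)+\ell(\tilde w)$. Call this common value $L$. Condition 2 for the two pairs gives
$$
\ell(\tilde x)>L/2\ge\ell(w)+1/k .
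$$

If $p=2$, then $\tilde p=2$ and both widths are less than $L/2$. So $A_1w$ and $\tilde A_1\tilde w$ both equal the restriction of $x*w$ to the left half of its supporting interval. Cancellation shows that $\tilde x$ is a multiple of $x$.

Now let $p\ge3$. We first remove the small integer relations between the two sets of locations. Put
$$
B=500kp^3,\qquad M_i=B^{(3^i-1)/2},\qquad N_i=BM_i^2/2 .
$$
Then $M_{i+1}=2M_iN_i$, and $N_i\le H(p,k)$ for $i\le p$. At stage $i$ we shall have $d=p+\tilde p-2-i$ numbers $\gamma_j\in[-2\pi,2\pi]$ and an integer $1\le D\le M_i$ such that:

- $\tau_{j+1}=D\gamma_j$ for $j<p$;
- each $\tilde\tau_j$ is an integer combination of the $\gamma$'s, with coefficients at most $M_i$ in absolute value.

At stage $0$, take $D=1$ and list the nonzero locations of $x$, followed by those of $\tilde x$.

Suppose that at stage $i$ there is a relation $m\cdot\gamma=0$ with $0<\max|m_j|\le N_i$. By condition 3, it involves some index $j\ge p$, which we relabel as $d$. Discard $\gamma_d$, divide the other $\gamma_j$ by $|m_d|$, and multiply $D$ by $|m_d|$. Each old $\gamma_j$ is an integer combination of the new ones. The new coefficients of the $\tilde\tau_j$ are bounded by $2M_iN_i$, so we have reached stage $i+1$. The process stops at some stage $i\le\tilde p-1$, at which no such relation exists.

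At this stage $x$ is the image of $U=A_1+\sum_{j<p}A_{j+1}X_j^D$, and $\tilde x$ is the image of a Laurent polynomial with $\tilde p$ terms. Multiply the latter by $(X_1\cdots X_d)^{M_i}$. This gives a polynomial $V$ of degree at most $2dM_i$, whose image is a translate of $\tilde x$.

Suppose $U$ and $V$ are coprime. Since $d\le2p$, Lemma 6.2 applies with $N=28kd^3M_i^2\le N_i$. It gives a nonzero measure $r=u*x+v*\tilde x$ with $\ell(r)\le1/k$, where $u$ and $v$ are finitely supported. Then
$$
r*w=\tilde x*(u*\tilde w+v*w).
$$
The left side is nonzero, and its width is at most $\ell(w)+1/k<\ell(\tilde x)$. This contradicts Lemma 6.1.

Thus $U$ and $V$ have a nonconstant common factor. It is not a monomial, because $A_1\ne0$. By Lemma 6.3, $U$ divides $V$ and $V/U$ has a single term. Hence $\tilde x=c\,\delta_s*x$. ∎

**Proof of Proposition 2.1:** Let $\phi$ be a smooth even probability density of small width.

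For part 1, let $x$ be a probability measure of mean zero, with $p$ atoms in $(-\rho/3,\rho/3)$ and rationally independent differences $\tau_j-\tau_1$. Obtain $\tilde x$ by multiplying the locations by $\lambda\in(0,1)$. Put $w=\tilde x*\phi$ and $\tilde w=x*\phi$. Then $x*w=\tilde x*\tilde w$, and condition 1 holds. In both pairs, the width exceeds the length of the train by at most $(1-\lambda)\ell(x)+\ell(\phi)$. This can be made less than $\eta$.

For part 2, take a small $s>0$ and put
$$
u=\tfrac13\delta_{-2s}+\tfrac23\delta_s,\qquad \tilde u=\tfrac23\delta_{-s}+\tfrac13\delta_{2s},\qquad v=\sum_{j=0}^{p-2}\delta_{3js}.
$$
The trains $x=u*v$ and $\tilde x=\tilde u*v$ are different. Each has $p$ equally spaced positive spikes and length $3(p-1)s$. With $w=\tilde u*\phi$ and $\tilde w=u*\phi$, the traces agree. Both widths equal $3s+\ell(\phi)$, which is less than $3(p-1)s$ when $\phi$ is narrow. ∎

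**Proof of Theorem 4.1:** Let $e=(e_0,\alpha,\beta)$, with $\alpha,\beta\in\mathbb R^p$. Choose $h\in\mathcal H_\theta$ such that $G=e^TS$ equals $e^T\Psi-x*h$. Then $\|G\|^2=e^TJe$. Decompose
$$
\alpha=a+sA,\qquad (-A_j\beta_j)_{j\le p}=b+s'A,\qquad a,b\perp A .
$$
This gives $G=e_0+F$, where $F=a*w+b*w'+x*f$ and $f=sw+s'w'-h$.

Since $F$ vanishes for $|t|>\rho$, we have $|e_0|+\|F\|\le C\|G\|$. Lemma 6.4, followed by part 2 of Lemma 6.1, gives
$$
|a|\,\|w\|+|b|\,\|w'\|+\|f\|\le C\|G\| .
$$
Now $\int f=s$ and $\int t f(t)\,dt=-s'$, so $|s|+|s'|\le C\|G\|$. The identities $\int w=1$ and $\int t\,w'(t)\,dt=-1$ bound $\|w\|$ and $\|w'\|$ from below, uniformly in $w$. Hence $|e|\le C\|G\|$, which is part 1.

For part 2, write $g=(0,g_A,g_\tau)$. Invariance gives $g_A\cdot A=0$ and $\sum_jg_{\tau,j}=0$. Therefore
$$
g\cdot e=g_A\cdot a-\sum_jg_{\tau,j}b_j/A_j ,
$$
and the bounds on $a$ and $b$ yield
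$$
g^TJ^{-1}g=\sup_{e\ne0}\frac{(g\cdot e)^2}{e^TJe}\le C\Bigl(\frac{|g_A|^2}{\|w\|^2}+\frac{|g_\tau|^2}{\|w'\|^2}\Bigr).
$$
In the corresponding supremum for $J_0$, take $e=(0,g_A,0)$ and then $e=(0,0,g_\tau)$. This gives
$$
g^TJ_0^{-1}g\ge\max\Bigl(\frac{|g_A|^2}{p\|w\|^2},\ \frac{|g_\tau|^2}{|A|^2\|w'\|^2}\Bigr).
$$
The upper bound in (3) follows. The lower bound holds because $J\le J_0$. ∎

**Proof of Theorem 3.1:** Write $Z_i=Y_i+E_i$, where $Y_i$ is built from the samples of $y$ and $E_i$ from the errors. Each sample point is within $C/n$ of its cell. By the Cauchy–Schwarz inequality, the step function built from any absolutely continuous $f$ on $[-\pi,\pi]$ is therefore within $C\|f'\|/n$ of $f$. Also, $\langle g,E_i\rangle$ is the mean of $n'$ errors multiplied by the cell averages of $g$. Consequently
$$
\|Y_i-y\|=O(1/n),\qquad \mathbb E|\langle g,E_i\rangle|^2\le\sigma^2\|g\|^2/n',\qquad \|Z_i-y\|_*=O_p(n^{-1/2}). \tag{8}
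$$
Since $w'\in L^2$, translation of $w$ is differentiable in $L^2$, and so
$$
\|y_{\tilde\theta,w}-y-\Psi^T(\tilde\theta-\theta)\|=o(|\tilde\theta-\theta|). \tag{9}
$$

*Consistency.* Let $q_0$ be the first index for which $\mathcal C_{q_0}$ contains the true pair. By Theorem 2.1 and compactness, $y$ has positive $\|\cdot\|_*$-distance from the traces of $\mathcal C_q$ for each $q<q_0$. By (8), the algorithm selects $q_0$ with probability tending to one. On this event,
$$
\|y_{\bar\theta,\bar w}-y\|_*\le2\|Z-y\|_*=O_p(n^{-1/2}). \tag{10}
$$
The map from pairs to traces is a continuous injection on the compact set $\mathcal C_{q_0}$, so its inverse is continuous. Hence $P(\bar p=p)\to1$, and $\bar\theta\to\theta$ in probability.

*The rate for $\bar\theta$.* By (10), it suffices to show that
$$
|\tilde\theta-\theta|\le C\|y_{\tilde\theta,\tilde w}-y\|_*
$$
for all admissible pairs of order $p$ with $\tilde\theta$ near $\theta$. If this fails, there are admissible pairs $(\theta_i,w_i)$ and a unit vector $e$ such that
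$$
\eta_i=|\theta_i-\theta|\to0,\qquad (\theta_i-\theta)/\eta_i\to e,\qquad \|y_{\theta_i,w_i}-y\|_*/\eta_i\to0 .
$$
Put $h_i=(w_i-w)/\eta_i$. By (9), $x_{\theta_i}*h_i\to-e^T\Psi$ in $\|\cdot\|_*$.

For large $i$ the functions $x_{\theta_i}*h_i$ vanish outside $[-\rho,\rho]$, so the baseline coordinate of $e$ is zero. The norm $\|\cdot\|_*$ is dual to the periodic Sobolev norm $(\|f\|^2+\|f'\|^2)^{1/2}$. After multiplying test functions by a fixed cutoff, we obtain
$$
\langle x_{\theta_i}*h_i+e^T\Psi,\ \varphi_i\rangle\to0
$$
for every sequence $\varphi_i$ bounded in $C^1(\mathbb R)$.

Let $I$ be a bounded open interval containing $I_\theta$. For large $i$, Lemma 6.1 gives $h_i=x_{\theta_i}^\sharp*x_{\theta_i}*h_i$ on $I$. Move $x_{\theta_i}^\sharp$ onto a test function and use its continuity in $\theta_i$. We find that $h_i$ converges on $I$, as a distribution, to
$$
h=-1_I\,\bigl(x^\sharp*(e^T\Psi)\bigr)\in L^2 .
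$$
Each $h_i$ is supported in $I_{\theta_i}\cup I_\theta$ and has vanishing integral and first moment. Hence $h\in\mathcal H_\theta$ and $x*h=-e^T\Psi$. This gives $e^TJe=0$, contrary to Theorem 4.1.

*The rate for $\bar w$.* The function $f=y_{\bar\theta,\bar w}-y$ has equal values at $\pm\pi$, and its Sobolev norm is bounded over $\mathcal C_{q_0}$. The Cauchy–Schwarz inequality for its Fourier series gives $\|f\|^2\le C\|f\|_*$. By (9) and (10), it follows that $\|x_{\bar\theta}*(\bar w-w)\|=O_p(n^{-1/4})$. Part 2 of Lemma 6.1 completes the proof. ∎

**Proof of Theorem 4.2:**

*Continuity of the projection.* We first show that $\Pi_{\theta_i}g\to\Pi_\theta g$ for every $g\in L^2[-\pi,\pi]$ whenever $\theta_i\to\theta$. Write $g_i=g-\Pi_{\theta_i}g=x_{\theta_i}*h_i$, with $h_i\in\mathcal H_{\theta_i}$. By Lemma 6.1 the $h_i$ are bounded. So every subsequence has a further subsequence along which $h_i$ converges weakly to some $h\in\mathcal H_\theta$. Along it, $g_i$ converges weakly to $g_\infty=x*h$.

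Let $h^0\in\mathcal H_\theta^0$. For large $i$, the function $x_{\theta_i}*h^0$ belongs to $\mathcal N_{\theta_i}$, and it converges in norm to $x*h^0$. Therefore $\langle g-g_\infty,x*h^0\rangle=0$. By density, $g_\infty$ is the projection of $g$ onto $\mathcal N_\theta$. Finally,
$$
\|g_i\|^2=\langle g_i,g\rangle\to\langle g_\infty,g\rangle=\|g_\infty\|^2,
$$
so the convergence holds in norm.

*The linear expansion.* By Theorem 3.1,
$$
\|\dot w-w'\|\le2n^{1/8}\|\bar w-w\|+o(1)=o_p(1).
$$
Thus $\bar\Psi\to\Psi$ and $\bar S\to S$ in $L^2$, in probability. Both $\bar J$ and $\langle\bar S,\Psi^T\rangle$ therefore converge in probability to $J$, which is invertible by Theorem 4.1. Decompose
$$
Z_2-y_{\bar\theta,\bar w}=E_2+(Y_2-y)+(y-y_{\bar\theta,w})+x_{\bar\theta}*(w-\bar w),
$$
and take the inner product of each term with $\bar S$.

- The first term gives $\langle S,E_2\rangle+o_p(n^{-1/2})$. This follows from (8), conditionally on $Z_1$, since $E_2$ is independent of $\bar S$.
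- The second gives $O_p(1/n)$.
- The third gives $\bar J(\theta-\bar\theta)+o_p(n^{-1/2})$, by (9) and Theorem 3.1.
- The fourth gives zero with probability tending to one. Indeed, $\operatorname{supp}w\subset I_{\bar\theta}$ once $\bar\theta$ is near $\theta$, and then $w-\bar w\in\mathcal H_{\bar\theta}$.

Hence $\theta^{(1)}-\theta=J^{-1}\langle S,E_2\rangle+o_p(n^{-1/2})$. The same argument applies to $\theta^{(2)}$. With $E=(E_1+E_2)/2$, we obtain $P(\hat p=p)\to1$ and
$$
\sqrt n(\hat\theta-\theta)=J^{-1}\sqrt n\,\langle S,E\rangle+o_p(1). \tag{11}
$$

*Asymptotic normality.* Let $g\in L^2$ be real, with cell averages $g_l$. Then
$$
\sqrt n\,\langle g,E\rangle=\frac{\sqrt n}{2n'}\sum_{l=1}^{n'}g_l(\epsilon_{2l-1}+\epsilon_{2l}).
$$
We have $\sum_lg_l^2/n'\to\|g\|^2$. Also $\max_lg_l^2/n'\to0$, because $g_l^2/n'$ is bounded by the integral of $g^2$ over one cell. Lindeberg's theorem gives $\sqrt n\langle g,E\rangle\to N(0,\sigma^2\|g\|^2)$ in law. The Cramér–Wold device and (11) now give the limit law in part 1.

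Moreover, $\|Z_1-Z_2\|=\|E_1-E_2\|+O(1/n)$. So $\hat\sigma^2\to\sigma^2$ in probability, by the law of large numbers. This completes part 1.

*Efficiency.* Let the errors be normal. Under (4) the trace is $y+F_n/\sqrt n$, where
$$
F_n\to F=s^T\Psi+x*h\quad\text{in }L^2,\qquad \|F_n'\|=O(\sqrt n).
$$
Both step functions built from the samples of $F_n$ therefore converge to $F$. When $n$ is odd, the unused last observation lies where $F_n$ is constant, and its contribution is negligible. The log likelihood ratio of (4) to the true pair is thus
$$
\frac1{\sigma^2\sqrt n}\sum_lF_n(t_l)\epsilon_l-\frac1{2\sigma^2n}\sum_lF_n(t_l)^2
=\frac{\sqrt n\,\langle F,E\rangle}{\sigma^2}-\frac{\|F\|^2}{2\sigma^2}+o_p(1). \tag{12}
$$
Since $S$ is orthogonal to $\mathcal N_\theta$, we have $s=\langle J^{-1}S,F\rangle$. By (11), (12) and Le Cam's third lemma, $\sqrt n(\hat\theta-\theta)$ converges under (4) to $N(s,\sigma^2J^{-1})$. So $\hat\theta$ is regular.

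We use the convolution theorem [18, Theorem 3.11.2] in the following form. Suppose that the locally asymptotically normal expansion (12) holds for $F$ in a linear subspace of $L^2$. Suppose also that the local parameter is $\langle g,F\rangle$, where the components of $g$ lie in the closure of that subspace. Then the limit law of every regular estimate has $N(0,\sigma^2\langle g,g^T\rangle)$ as a convolution factor.

Here $g=J^{-1}S$. Its components lie in the required closure, because $\mathcal H_\theta^0$ is dense in $\mathcal H_\theta$. As $\langle g,g^T\rangle=J^{-1}$, part 2 follows. ∎
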